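# Finite-sample causal structure learning at the cost of verification

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many interventional samples are needed to recover a causal directed acyclic graph (DAG) $G^*$ from its essential graph. Suppose there are $n$ variables, each experiment randomizes at most $k$ of them, and every edge to be oriented has effect at least $\Delta$. Let $\nu$ be the number of ideal single-variable interventions needed to *verify* $G^*$. We give a polynomial time algorithm that recovers $G^*$ with probability $1-\delta$ from an expected

$$O\big(\lceil \nu/k\rceil\,\Delta^{-2}\log(n/\delta)\big)$$

samples, and we prove a lower bound that matches it in all five parameters. The optimal rate was previously known for trees. On general graphs, repeating the interventions of the known noiseless algorithm costs an extra factor of $\log n\cdot\log(2k)$. When $\delta$ is polynomially small, our algorithm matches, up to a constant, the worst-case sample cost of merely checking a correct guess of $G^*$. For $k=1$ we give a refined bound that is optimal on every Markov equivalence class of bounded clique number.

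## 1 Introduction

Observational data identify a causal DAG only up to its Markov equivalence class. The remaining edge directions must be found by experiment, and much is known about choosing experiments when they are *ideal*, that is, when each comes with unlimited data. The usual benchmark is the verification number $\nu$: the number of single-variable interventions needed by someone who has already guessed the answer. With ideal interventions, search costs $O(\nu\log n)$, and the logarithm is necessary [CSB22].

In a laboratory, the budget is often counted in samples. A perturbation screen, for example, pays for every cell that it measures. A small batch says something about each edge at the perturbed variable, but some of those statements will be wrong. An adaptive algorithm then bases its next experiments on these errors.

Greenewald et al. [GKS+19] solved this problem when the essential graph is a tree, using $O(\Delta^{-2}\log(n/\delta))$ samples. The extensions of their approach to general graphs [SMG+20, CSB22] assume ideal interventions. This leaves the following question.

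> *How many interventional samples are needed to orient an arbitrary essential graph?*

Our answer starts from an idea that Choo, Gouleakis and Bhattacharyya [CGB23] developed for a different purpose, namely using imperfect expert advice with ideal interventions. They showed that verification numbers within an equivalence class differ by a factor of at most two. A learner can therefore afford to act on a guess without knowing whether it is right. A learner with noisy data is always in this position, because its own estimate is imperfect advice. We turn their approximate invariance into an exact correspondence. It divides the problem, before any data are seen, into at most $2\nu$ searches whose errors do not affect one another.

### 1.1 Our contributions

- **Decomposition of an equivalence class.** From the essential graph we compute at most $2\nu$ induced subgraphs, called *blocks*. In every DAG of the class, the blocks are in bijection with the tails of the covered edges. Each tail is determined by the orientation inside its own block.
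- **Adaptive search algorithm.** We recover $G^*$ from $O(\lceil\nu/k\rceil\Delta^{-2}\log(n/\delta))$ samples in expectation, for every essential graph and every $k$. For $k=1$, we also give a bound in terms of the size of the equivalence class.
- **Matching lower bounds.** The rate is minimax optimal, even for binary variables with a known observational distribution. For polynomially small $\delta$ and sufficiently small $\Delta$, it is optimal for each individual DAG.

### 1.2 Paper organization

Section 2 gives the model and earlier results. Section 3 states our theorems, Section 4 explains the algorithm, and Section 5 discusses what remains open. Appendix A comments on the assumptions, and Appendix B contains all proofs.

## 2 Preliminaries and Related Work

Let $G^*$ be a DAG on a set $V$ of $n$ vertices, with Markov equivalence class $[G^*]$ and essential graph $\mathcal E(G^*)$. Let $H$ be the graph on $V$ formed by the undirected edges of $\mathcal E(G^*)$, and let $\omega$ be its clique number. We assume that $H$ has an edge.

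An orientation is *moral* if it is acyclic and the parents of each vertex form a clique. We use the following facts [AMP97].

- The graph $H$ is chordal, and its components are induced subgraphs of the skeleton.
- Vertices in one component have the same parents outside that component.
- The members of $[G^*]$ correspond exactly to the moral orientations of $H$.

The same facts hold for the *interventional* essential graph, which represents the members of $[G^*]$ with prescribed parent sets at some vertices [HB12].

Write $G$ for the orientation of $H$ given by $G^*$. Parents $\mathrm{Pa}(v)$ refer to $G$, and $\mathrm{Pa}[v]=\mathrm{Pa}(v)\cup\{v\}$. A set $A\subseteq W$ is *ancestral in $W$* if no arc goes from $W\setminus A$ into $A$. A clique is totally ordered by $G$, so it has a *last* vertex. A *$t$-clique* is a clique with $t$ vertices. A graph is *$t$-connected* if it has more than $t$ vertices and deleting fewer than $t$ leaves it connected.

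### 2.1 Interventions with finitely many samples

We assume causal sufficiency, and that variables take values in $[-1,1]$. To draw one *sample*, the learner chooses $I\subseteq V$ with $|I|\le k$. The variables in $I$ are set to independent uniform signs, and all variables are observed once. Write $\mathbb E_I$ for the resulting expectation.

If $v\in I$ and $u\to v$, then $X_v$ is independent of $X_u$, so $\mathbb E_I[X_vX_u]=0$. We require a visible effect in the other direction.

**Definition 1.** A model is *$\Delta$-detectable* if $|\mathbb E_I[X_vX_u]|\ge\Delta$ for every arc $v\to u$ of $G$ and every $I$ with $|I|\le k$, $v\in I$ and $u\notin I$.

The learner is given $\mathcal E(G^*)$, $k$, $\Delta$ and an error probability $\delta\le 1/100$.

### 2.2 Verifying sets

An arc $u\to v$ is *covered* if $\mathrm{Pa}(v)=\mathrm{Pa}[u]$. Reversing a covered edge preserves the equivalence class, and such reversals connect the class [Chi95]. By the facts above, $G$ and $G^*$ have the same covered edges.

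A vertex has at most one incoming covered edge, since the tails of two such edges would be parents of each other. Hence the covered edges form a forest directed away from its roots.

Let $\nu_k(G^*)$ be the minimum number of ideal interventions of size at most $k$ that fully orient $\mathcal E(G^*)$ when the truth is $G^*$. Put $\nu=\nu_1(G^*)$.

**Theorem 2 ([CSB22]).** The essential graph and the directions of all edges at a vertex set $D$ determine $G^*$ if and only if $D$ is a vertex cover of the covered edges. In that case the Meek rules recover $G^*$ in polynomial time. Moreover, $\lceil\nu/k\rceil\le\nu_k(G^*)\le\lceil\nu/k\rceil+1$.

**Theorem 3 ([CGB23]).** Markov equivalent DAGs $G_1,G_2$ satisfy $\nu_1(G_1)\le2\nu_1(G_2)$.

Porwal, Srivastava and Sinha [PSS22] proved the related bounds $(n-r)/2\le\nu\le n-r$, where $r$ is the number of maximal cliques of $H$.

### 2.3 Adaptive search

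The algorithm of [CSB22] uses $O(\nu_k\log n\log(2k))$ ideal interventions. Repeating each one until all its cut edges are reliably oriented takes

$$O\big(\nu_k\log n\log(2k)\cdot\Delta^{-2}\log(n/\delta)\big)$$

samples. The tree result of [GKS+19], proved under a comparable effect-size condition, avoids the extra $\log n$. On a tree, $\nu=1$ and the only unknown is the source.

For general graphs, [EWKG24] give a track-and-stop algorithm whose optimality guarantee is asymptotic as $\delta\to0$. See [XZ26] for recent work in the fixed-confidence setting and [ZEK24] for a Bayesian approach. Our concern is the joint dependence on $n$ and $\delta$, in polynomial time.

### 2.4 Other related work

In the off-target model of [CSU24], the intervened set is random, but every revealed direction is correct.

Noisy search has a long history [FRPU94], and our weight updates follow noisy search on graphs [EKS16]. Measuring progress by *pairs* of hypotheses is an idea from active learning [Das05, GKR10]. Wormald [Wor85] decomposed chordal graphs by connectivity in order to count them. Independent reversals of disjoint covered edges were used by [JES25] to bound class sizes.

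## 3 Results

### 3.1 Structural property of covered edges

Fix a clique tree for each component of $H$ [BP93]. Its nodes are the maximal cliques, and the nodes containing any given vertex form a subtree. The *separator* of a tree edge is the intersection of its endpoints.

**Definition 4 (Blocks).** For $t\ge1$, keep the nodes with at least $t+1$ vertices and the tree edges whose separators have at least $t$ vertices. Each resulting component $B$ is a *$t$-block*, and $V(B)$ is the union of its cliques. Let $\Phi$ be the total number of blocks over all $t$.

Blocks with different values of $t$ count as different. The blocks do not depend on the orientation.

**Theorem 5.** Let $G$ be a moral orientation of a chordal graph $H$.

1. Each $t$-block $B$ has a unique set $R_B$ of $t$ vertices that is ancestral in $V(B)$. This set is a clique, and its last vertex $v_B$ satisfies $\mathrm{Pa}[v_B]=R_B$.
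2. The map $B\mapsto v_B$ is a bijection from the blocks to the vertices with an outgoing covered edge.
3. $\nu\le\Phi\le2\nu$.

We call $R_B$ the *root* of $B$ and $v_B$ its *leader*. A tree has one block, whose leader is the source. A complete graph on $q$ vertices has $q-1$ blocks, whose leaders are its first $q-1$ vertices.

Part 3 recovers Theorem 3, and $\Phi$ equals the quantity $n-r$ of [PSS22]. What we need beyond those results is the correspondence in parts 1 and 2.

### 3.2 Adaptive search with finitely many samples

**Theorem 6.** For every essential graph, every $k\ge1$ and every $\Delta$-detectable model, Algorithm 1 outputs $G^*$ with probability at least $1-\delta$. Its expected number of samples is

$$O\big(\lceil\nu/k\rceil\,\Delta^{-2}\log(n/\delta)\big).$$

It uses $O(\log(n/\delta))$ rounds of adaptivity and time polynomial in $n$, $1/\Delta$ and $\log(1/\delta)$.

For single-variable interventions, the dependence on $n$ can be replaced by the size of the class.

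**Theorem 7.** For $k=1$, a polynomial time algorithm outputs $G^*$ with probability at least $1-\delta$ and always uses

$$O\Big(\Delta^{-2}\big(\log|[G^*]|+\nu\log(\nu/\delta)\big)\Big)$$

samples.

### 3.3 Lower bounds

**Theorem 8.** Fix an essential graph and $\Delta\le1/(16\omega^3)$. There are $\Delta$-detectable binary models $M_F$, one for each DAG $F$ in its class, that share one observational distribution and have the following properties. All sample counts are expectations, and all procedures must err with probability at most $\delta$ on each model.

1. For every $F$, testing whether the true DAG is $F$ takes $\Omega(\lceil\nu_1(F)/k\rceil\Delta^{-2}\log(1/\delta))$ samples under $M_F$.
2. Every learner takes $\Omega(\lceil\nu/k\rceil\Delta^{-2}\log(\nu/\delta))$ samples on some $M_F$. If $k=1$, it also takes $\Omega(\omega^{-1}\Delta^{-2}\log|[G^*]|)$ samples on some $M_F$.
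3. For all $n$ and $1\le\nu\le n/2$, some essential graph has $\omega=2$, has verification number $\nu$ throughout its class, and forces every learner to take $\Omega(\lceil\nu/k\rceil\Delta^{-2}\log(n/\delta))$ samples on some $M_F$.

By Theorem 6 and part 3, the minimax sample complexity for $\Delta\le1/128$ is

$$\Theta\big(\lceil\nu/k\rceil\,\Delta^{-2}\log(n/\delta)\big).$$

Part 1 says more when $\delta\le n^{-c}$ for a constant $c>0$. On each DAG, in the worst case over its detectable models, our learner is within a constant factor of a procedure that is told the DAG and only has to check it. With ideal interventions, the corresponding gap can be $\Omega(\log n)$.

Part 2 shows that Theorem 7 is optimal, for all $\delta\le 1/100$, on every class with bounded $\omega$.

## 4 Techniques

Our algorithms use data through one operation. To *read $v$ with error $\eta$* is to obtain a verdict on the direction of every edge of $H$ at $v$. Conditioned on the past, each verdict is wrong with probability at most $\eta$. Errors in the same round may be arbitrarily correlated.

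**Lemma 9.** For $\eta\le1/2$, all vertices of a set $Q$ can be read with error $\eta$ in one round, using $O(\lceil|Q|/k\rceil\Delta^{-2}\log(1/\eta))$ samples.

By Theorems 2 and 5, it suffices to find $O(\Phi)$ vertices that include all leaders, and then to read those vertices accurately. To find them, we can afford $O(\log(n/\delta))$ rounds, each with $O(\Phi)$ constant-error readings.

### Naive attempt: Certify each step

The noiseless algorithm orients a separator and recurses on the resulting components. One wrong verdict can change those components. Making all verdicts reliable costs a logarithmic factor at each of logarithmically many levels.

### Tweak 1: Search all blocks at once

We instead assign one search to each block. Each search concerns a fixed induced subgraph, so it remains meaningful whatever the others report. By Theorem 5, running them together takes $O(\nu)$ readings per round, even while their estimates are wrong.

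### Tweak 2: Judge each hypothesis by one edge

A constant-error reading of a high-degree vertex usually contains some false verdict. It would therefore be useless to penalize every hypothesis that disagrees with the reading. We assign each hypothesis at most one edge to be judged on.

Consider a finite family of hypotheses about $G$. Each *predicts* some arcs, all of which are present if the hypothesis is true. A *test* consists of a vertex $v$ and an assignment, to some of the hypotheses, of one predicted arc incident to $v$. A hypothesis *fails* the test if its assigned arc is not in $G$. Fix $\varepsilon=10^{-4}$ and $\gamma=\varepsilon/3$.

**Definition 10.** A family is *splittable* if the following can be done in polynomial time without knowing $G$.

- **(a)** Given two hypotheses, find an edge on which they predict opposite directions.
- **(b)** Given a distribution $\mu$ with all masses at most $1/4$, draw a random test for which the expected mass of failing hypotheses is at least $\gamma$, for every moral $G$.

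**Lemma 11.** Given a splittable family, a positive prior $p$ and an integer $T$, the procedure $\mathtt{Search}$ makes at most $T$ constant-error readings and returns a hypothesis. If some hypothesis $y^*$ is true, it is returned except with probability $2p(y^*)^{-2}e^{-\gamma T/32}$.

The main combinatorial step is that hypotheses about a root are splittable, with a constant that does not depend on $t$.

**Lemma 12.** Let $H[W]$ be $t$-connected. Any explicitly listed family of hypotheses "$y$ is ancestral in $W$", for distinct $t$-cliques $y\subseteq W$, is splittable. Moreover, (b) holds with $\varepsilon/2$ in place of $\gamma$ whenever all masses are at most $2/3$.

In particular, $\mathtt{Search}$ finds the last vertex of a clique $K$: take $t=|K|-1$ and the hypotheses $K\setminus\{u\}$. The case $|K|=1$ needs no search.

### Tweak 3: Pass the search to a smaller block

A $t$-block can contain exponentially many $t$-cliques, so we cannot list all possible roots. Delete from the block those tree edges whose separators have exactly $t$ vertices, and call the components its *parts*. Each part is either a $(t+1)$-block or a single clique with $t+1$ vertices. We only ask for a part that contains the root.

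**Lemma 13.** A polynomial time procedure $\mathtt{Locate}(B)$ returns a part of $B$. It uses at most five calls to $\mathtt{Search}$, each on at most $n$ hypotheses, and at most three further readings. The returned part contains $R_B$ if the further readings are correct and every call that has a true hypothesis returns it.

Let each block point to its returned part. A part belongs to only one block, so the pointers form disjoint chains, each ending in a clique $K$. The leaders of a chain of $j$ blocks turn out to be among the last $j+1$ vertices of $K$.

### Putting together

Set $\delta'=\delta/(17n^2)$. Every call to $\mathtt{Search}$ below uses a uniform prior and $T=O(\log(n/\delta))$, so that its error probability is at most $\delta'$. An *accurate* reading has error $\delta'/n$. The further readings in $\mathtt{Locate}$ are accurate.

**Algorithm 1.** *Input:* $\mathcal E(G^*)$, $k$, $\Delta$, $\delta$.

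1. Run $\mathtt{Locate}$ on all blocks in parallel, and form the chains.
2. In parallel, for each maximal chain, with $j$ blocks and final clique $K$:
   - Color the vertices of $K$ independently and uniformly with $2(j+1)$ colors.
   - Find the last vertex of each nonempty color class by $\mathtt{Search}$, and read it accurately.
   - If fewer than $j+1$ colors occur, select all of $K$.
   - Otherwise, let $z$ be the $(j+1)$-st from the end among the vertices found. Select $z$ and all later vertices of $K$.
3. Read all selected vertices accurately, apply the Meek rules, and output the result.

Simultaneous readings are served together by Lemma 9. If verdicts are inconsistent, the affected step makes an arbitrary choice.

## 5 Conclusion and discussion

We have determined the minimax sample complexity of orienting an essential graph, for every intervention size. The logarithmic cost of searching and the logarithmic cost of controlling errors add, whereas repeating a noiseless algorithm multiplies them. Our results are theoretical, and we have not optimized the constants.

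### 5.1 Future directions

**Large cliques at moderate confidence.** For an individual class, Theorems 7 and 8 can differ by a factor of up to $\omega$ when $\delta$ is not polynomially small. We do not determine the class-by-class rate in that regime, nor its analogue for $k>1$.

**Unequal effects.** Our bounds use the weakest edge. It would be useful to have a comparable non-asymptotic guarantee that benefits from strong edges.

## Appendix A. Remark about assumptions

The essential graph is an input, and we do not count the observational data used to obtain it. We need no faithfulness condition beyond Definition 1. In particular, edges that are already directed may have zero effect, as they do in our lower bound models.

Boundedness and mean effects enter the upper bounds only through Lemma 9. Suppose that in some other model, $m$ samples orient any one cut edge with error probability at most $1/4$. Then Theorems 6 and 7 hold with $m$ in place of $\Delta^{-2}$.

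## Appendix B. Deferred proofs

### B.1 Preliminaries

Induced subgraphs of a moral orientation are moral. The absence of v-structures gives the following rule.

> **Path rule.** If the first edge of an induced path points forward, then all its edges do.

In particular, a connected moral DAG has a unique source, as one sees from a shortest path between two sources. Every other vertex is a descendant of that source.

We use three standard facts about tree decompositions. Every clique lies in a bag. The intersection of two adjacent bags separates the two sides of their tree edge. A subtree is a tree decomposition of the graph induced by the union of its bags.

**Proof of Lemma 9.** Split $Q$ into $\lceil|Q|/k\rceil$ groups of size at most $k$. For each group, repeat the following $\ell$ times. Choose a uniformly random subset $I$ of the group and take $\lceil16/\Delta^2\rceil$ samples under $I$. For each edge $vu$ with $v\in I$ and $u\notin I$, vote $v\to u$ if the empirical mean of $X_vX_u$ has absolute value at least $\Delta/2$. Otherwise vote $u\to v$.

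Fix $v$ in the group and a neighbor $u$. A repetition votes on $(v,u)$ with probability at least $1/4$. Given $I$, the vote is wrong with probability at most $1/4$, by Chebyshev's inequality. Score correct, absent and wrong votes as $1$, $0$ and $-1$. The scores are independent with mean at least $1/8$. By Hoeffding's inequality, their sum is nonpositive with probability at most $e^{-\ell/128}$. Take $\ell=\lceil128\ln(1/\eta)\rceil$ and report the majority. ∎

### B.2 Blocks and covered edges

**Lemma 14.** Let $H[W]$ be $t$-connected, and let $R$ be the set of vertices of $W$ with fewer than $t$ parents in $W$. Then $R$ is a clique, and it consists of the first $t$ vertices of every topological order of $G[W]$. It is the unique set of size $t$ that is ancestral in $W$.

*Proof.* Let $w_1,w_2,\dots$ be a topological order. Suppose $w_i$ has fewer than $t$ parents in $W$. Deleting them leaves a connected graph in which $w_i$ is a source. Hence every other vertex is a parent or a descendant of $w_i$. Its parents are therefore exactly $w_1,\dots,w_{i-1}$, and $i\le t$.

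Conversely, each $w_i$ with $i\le t$ has fewer than $t$ parents. Uniqueness follows because every ancestral set begins some topological order. ∎

We record a consequence. If $S\ne R$ is a $t$-clique in $W$, its last vertex lies outside $R$, since otherwise $S\subseteq R$. That vertex has at least $t$ parents in $W$. Thus

$$\text{a $t$-clique $S\subseteq W$ equals $R$}\iff\text{its last vertex has no parent in }W\setminus S. \tag{1}$$

**Proof of Theorem 5.** Let $B$ be a $t$-block. Deleting fewer than $t$ vertices leaves every separator of $B$ nonempty, so $H[V(B)]$ is $t$-connected. Lemma 14 gives the clique $R_B$.

A $t$-clique $S\subseteq V(B)$ lies in a node of $B$. Every other maximal clique containing $S$ is joined to that node by tree edges whose separators contain $S$, so it also belongs to $B$. This has two consequences: $S$ lies in no other $t$-block, and

$$\text{every vertex adjacent to all of $S$ lies in $V(B)$.} \tag{2}$$

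A parent of $v_B$ outside $R_B$ would be adjacent to all of $R_B$, by morality. It would lie in $V(B)$ by (2), which is impossible because $R_B$ is ancestral there. This proves part 1. It also shows that $v_B$ determines $t$ and $B$, so the map is injective.

Let $w$ be vertex number $t+1$ in a topological order of $G[V(B)]$. By Lemma 14, its parents in $V(B)$ are exactly $R_B$. By morality and (2), it has no others. So $v_B\to w$ is covered.

Conversely, let $u\to w$ be covered and put $t=|\mathrm{Pa}[u]|$. The $(t+1)$-clique $\mathrm{Pa}[w]$ lies in some $t$-block $B$. There $u$ has exactly $t-1$ parents, so $u=v_B$. This proves part 2.

The leaders form a vertex cover of the covered edges, so $\nu\le\Phi$. Now choose one covered edge leaving each leader. Every vertex meets at most two of these $\Phi$ edges, so $\Phi\le2\nu$. ∎

**Lemma 15.** In the setting of Lemma 14, suppose that $W=Z\cup Z'$, that $S=Z\cap Z'$ is a $t$-clique, and that no edge joins $Z\setminus S$ to $Z'\setminus S$. If $R\subseteq Z$, then $S$ is ancestral in $Z'$.

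*Proof.* Suppose $w\to s$ with $w\in Z'\setminus S$ and $s\in S$. Follow arcs backward from $w$ inside $Z'\setminus S$ until reaching a vertex $w_0$ with no parent there. Since $w_0\notin R$, it has at least $t$ parents in $W$. All of them lie in $S$, so $s\to w_0$. This closes a directed cycle. ∎

### B.3 Noisy search

**Proof of Lemma 11.** A family of size one needs no readings. Otherwise, start with weights $w=p$. In each round, let $y_1,y_2$ be the two heaviest hypotheses, with $y_1$ the heaviest. Let $\rho$ be the total weight outside $y_1$.

- If $w(y_2)>\rho/4$, test $y_1$ and $y_2$ on the edge given by (a).
- Otherwise, draw the test given by (b) for the distribution $w/\rho$ on the hypotheses other than $y_1$.

Read the test vertex with error $\eta=\gamma/96$. Halve the weight of each hypothesis whose assigned arc contradicts its verdict. After $T$ rounds, return a heaviest hypothesis.

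Let $\Psi=\sum_{\{x,y\}}w(x)w(y)$, summed over unordered pairs of distinct hypotheses. To analyze one round, scale the total weight to one. Then $\Psi\le\rho$.

In the first case $w(y_1)>1/5$. The pair $\{y_1,y_2\}$ thus has weight at least $\rho/20$, and one of its members fails.

In the second case, the expected failing weight is at least $\gamma\rho$. A failing $y$ has $w(y)\le1/4$, so the pairs containing it weigh at least $3w(y)/4$. Each pair is counted at most twice.

In both cases, pairs with a failing member have expected weight at least $\gamma\Psi/3$. Given the test, a failing member is halved with probability at least $3/4$. So each round multiplies $\Psi$ by at most $1-a$ in conditional expectation, where $a=\gamma/8$. Hence $\mathbb E\Psi_T\le e^{-aT}$.

The true hypothesis is halved with conditional probability at most $\eta$ per round. Writing $p^*=p(y^*)$,

$$\mathbb E\big[(p^*/w_T(y^*))^2\big]\le(1+3\eta)^T\le e^{aT/4}.$$

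If the output is wrong, then $\Psi_T\ge w_T(y^*)^2$. So either $\Psi_T\ge (p^*)^2e^{-aT/2}$ or $w_T(y^*)^2\le (p^*)^2e^{-aT/2}$. By Markov's inequality, these events have total probability at most

$$(p^*)^{-2}e^{-aT/2}+e^{-aT/4}\le2(p^*)^{-2}e^{-\gamma T/32}.\qquad∎$$

### B.4 Splitting hypotheses about a root

**Proof of Lemma 12.** Let $y$ predict the forward arcs of every induced path $z_0,z_1,\dots$ in $H[W]$ with $z_0\in y$ and $z_1\notin y$. If $y$ is ancestral, these predictions hold by the path rule.

*Property (a).* Take distinct $x,y$ and any $v\in x\setminus y$. Delete the $t-1$ vertices of $x\setminus\{v\}$. In the remaining connected graph, take a shortest path from $y\setminus x$ to $v$. Its penultimate vertex $u$ lies outside $x$. Then $y$ predicts $u\to v$, while $x$ predicts $v\to u$. Fix one such edge for each choice of $\{x,y\}$ and $v$.

*Property (b).* Let all masses of $\mu$ be at most $2/3$. In all but one case below, we define a test $\tau_x$ for each $x$, draw $x\sim\mu$, and use $\tau_x$. Unspecified tests assign no arcs. Call an ordered pair $(x,y)$ *good* if $y$ fails $\tau_x$ or $x$ fails $\tau_y$. By symmetry, the expected failing mass is at least half the $\mu\otimes\mu$-mass of good pairs. It therefore suffices to find good pairs of mass at least $\varepsilon$.

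Write $\pi(v)=\mu\{y:v\in y\}$.

**Case 1: Some $v$ has $\varepsilon\le\pi(v)\le1-\varepsilon$.** All tests use $v$. If exactly one of $x,y$ contains $v$, then $\tau_x$ judges $y$ on the edge from (a). All such pairs are good, and their mass is at least $2\varepsilon(1-\varepsilon)$.

From now on, suppose Case 1 does not apply, and let $P=\{v:\pi(v)>1-\varepsilon\}$. Any two vertices of $P$ lie in a common hypothesis, so $P$ is a clique. Vertices outside $P$ have $\pi(v)<\varepsilon$. Hypotheses other than $P$ have total mass at least $1/3$, so one of the next two cases applies.

**Case 2: The hypotheses not containing $P$ have mass at least $1/6$.** For each of them, choose $g(y)\in P\setminus y$. For such $x$ and $y$, the test $\tau_x$ uses the vertex $g(x)$, and it assigns $y$ the arc $g(x)\to g(y)$ if $g(x)\in y$.

When $g(x)\in y$ and $g(y)\in x$, the two assigned arcs are opposite, so the pair is good. The exceptions have mass at most $2\varepsilon$. Good pairs thus have mass at least $1/36-2\varepsilon$.

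**Case 3: The hypotheses strictly containing $P$ have mass $\alpha\ge1/6$.** Consider only these, and write $y'=y\setminus P$. Since $|P|<t$, the chordal graph $H'=H[W\setminus P]$ is connected.

Place the mass of each $y$ on a maximal clique of $H'$ containing $y'$. Let $K$ be a weighted centroid of a clique tree of $H'$. Each $y'$ either meets $K$ or lies in a single component $Y$ of $H'-K$. Call the hypotheses of the latter kind the *group* of $Y$. All maximal cliques meeting $Y$ lie in one branch at $K$, so each group has mass at most $\alpha/2$.

**Case 3a: The hypotheses meeting $K$ have mass at least $\alpha/4$.** For each, choose $g(y)\in y'\cap K$. The test $\tau_x$ uses $g(x)$, and it assigns $y$ the arc $g(y)\to g(x)$ if $g(x)\notin y$. A pair of these hypotheses is good unless $g(x)\in y$ or $g(y)\in x$. Good pairs thus have mass at least $1/576-2\varepsilon$.

**Case 3b: The groups have total mass greater than $3\alpha/4$.** Let $N(Y)\subseteq K$ be the neighborhood of $Y$ in $H'$. It is nonempty, so we can choose $g(Y)\in N(Y)$. For each $v\in K$, define a test at $v$ as follows.

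- If $v\in N(Y)$, assign each $y$ in the group of $Y$ the last arc of a shortest path from $y'$ to $v$ inside $Y\cup\{v\}$. The tail of this arc lies in $Y$.
- If $v\notin N(Y)$, assign the whole group the arc $g(Y)\to v$. This arc is predicted: a shortest path from $y'$ to $g(Y)$ inside $Y\cup\{g(Y)\}$ remains induced when extended to $v$.

These tests have two properties.

1. Among the groups with $v\in N(Y)$, all but at most one fail entirely at $v$. Otherwise $v$ would have parents in two different components, and those parents would be nonadjacent.
2. If $g(X)\notin N(Y)$ and $g(Y)\notin N(X)$, then group $Y$ fails entirely at $g(X)$ or group $X$ fails entirely at $g(Y)$. Their assigned arcs are opposite.

Suppose two groups $X,Y$ each have mass at least $\varepsilon$. Use the test at $g(X)$ or at $g(Y)$, with equal probability. By the two properties, one of these groups fails entirely in at least one of the two tests. The expected failing mass is at least $\varepsilon/2$, as required.

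Otherwise, set aside a heaviest group. The remaining groups each have mass below $\varepsilon$, and their total mass is at least $\alpha/4\ge1/24$. For $x$ in a remaining group $X$, let $\tau_x$ be the test at $g(X)$.

Call a remaining $y$ *exceptional for $x$* if it belongs to group $X$, or to the one group exempted by property 1 at $g(X)$. Such $y$ have mass at most $2\varepsilon$. If neither member of a pair is exceptional for the other, the two properties show that the pair is good. Good pairs thus have mass at least $1/576-4\varepsilon>\varepsilon$.

Every construction above takes polynomial time and depends only on $H$ and $\mu$. ∎

### B.5 Locating a root

**Proof of Lemma 13.** Let $B$ be a $t$-block, and write $W=V(B)$ and $R=R_B$. Contracting the parts gives a tree decomposition of $H[W]$ in which adjacent bags meet in $t$-cliques. Call these cliques *joints*.

The parts containing a joint $S$ form a subtree, whose edges are exactly those with joint $S$. Replace the edges of this subtree by a star centered at a new node with bag $S$. Doing this for all joints gives a tree decomposition $\mathcal T$ that alternates between parts and distinct joints.

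The *sides* of $S$ are the components of $\mathcal T$ after its node is removed. Each side has one part adjacent to $S$. Each vertex of $W\setminus S$ appears on exactly one side.

*Probing a joint.* Find the last vertex $v$ of $S$ by $\mathtt{Search}$, and read $v$. If $v$ has no parent in $W\setminus S$, then $R=S$ by (1). Otherwise $R\ne S$, so the clique $R$ lies on exactly one side. By Lemma 15, every parent of $v$ in $W\setminus S$ lies on that side. A probe therefore either establishes $R=S$ or identifies the side containing $R$.

*Bundles.* Root $\mathcal T$ at a part, and merge each joint with its child parts. Call the merged nodes, together with the root part, *bundles*. They form a tree decomposition in which adjacent bags meet in joints, and different edges have different joints. Each bundle induces a $t$-connected graph, because its parts are $t$-connected and share $t$ vertices.

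Associate with a bundle $U$ the hypothesis "$R\subseteq U$". Let $U'\ne U$ be another bundle, and let $S$ be the joint of the edge at $U'$ leading toward $U$. By Lemma 15, the hypothesis implies that $S$ is ancestral in $U'$. Let $U$ inherit all the predictions that $S$ makes in $H[U']$ in Lemma 12.

We claim that the bundles of even depth form a splittable family, as do those of odd depth.

For (a), two bundles of equal parity have a bundle $U'$ strictly between them. They lie behind different joints of $U'$, so Lemma 12 supplies the required edge.

For (b), let $U'$ be a $\mu$-centroid of the bundle tree. Move the mass of every other bundle to the joint of $U'$ leading toward it. The moved mass is at least $3/4$, and each joint receives at most $1/2$. After normalization, all masses are at most $2/3$. Apply Lemma 12 in $H[U']$, and give each bundle the arc assigned to its joint. The expected failing mass is at least $\frac34\cdot\frac\varepsilon2\ge\gamma$.

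*The procedure.* Run $\mathtt{Search}$ on each nonempty parity class. Since $R$ lies in some bundle, one of the outputs contains it.

Convert each output into a part. Keep the root part as it is. For the bundle formed from a joint $S$, probe $S$ and take the adjacent part on the reported side, or any adjacent part if $R=S$. If that bundle contains the clique $R$, then one of its parts does, so the part taken contains $R$.

We now have at most two parts, one of which contains $R$. If they differ, probe a joint $S$ on the path between them. If $R=S$, return any part adjacent to $S$. Otherwise, return whichever of the two parts is on the reported side. In total we used at most two searches over bundles and three probes. ∎

### B.6 The main algorithm

**Proof of Theorem 6.** Whatever the verdicts, the chains partition the blocks. Their lengths therefore satisfy $\sum j=\Phi$ and $\sum2(j+1)\le4\Phi$.

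Steps 1 and 2 each use at most $8\Phi$ searches and accurate readings in total, and Step 3 uses at most $n$ accurate readings. Each errs with conditional probability at most $\delta'$. Since $\Phi\le n$, none errs except with probability $\delta/n$.

*Correctness.* Assume that none errs, and consider a chain $B_1\to\dots\to B_j\to K$. For $i<j$, the root $R_{B_i}$ lies in $V(B_{i+1})$ and is ancestral there. By Lemma 14, it is $R_{B_{i+1}}$ with the last vertex removed. Likewise, $R_{B_j}$ is $K$ with the last vertex removed.

The $j$ leaders are therefore among the last $j+1$ vertices of $K$, and Step 2 selects them. By Theorem 5, the selected vertices form a vertex cover of the covered edges. By Theorem 2, Step 3 returns $G^*$.

*Cost.* Steps 1 and 2 take $O(\log(n/\delta))$ rounds of at most $4\Phi$ constant-error readings, and $O(1)$ rounds of at most $4\Phi$ accurate readings. By Lemma 9, they use $O(\lceil\Phi/k\rceil\Delta^{-2}\log(n/\delta))$ samples.

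For Step 3, scan $K$ backward in its true order until $j+1$ colors have appeared or $K$ is exhausted. Each scanned vertex has a new color with probability at least $1/2$. The expected length of the scan is thus at most $2(j+1)$. When no error occurs, the scanned vertices are exactly those selected.

The expected number of selected vertices is therefore at most $4\Phi+n\cdot\delta/n$. Lemma 9 and $\Phi\le2\nu$ give the stated bound. There are at most $n$ blocks, and every subroutine takes polynomial time. ∎

### B.7 Single-variable interventions

**Proof of Theorem 7.** We learn the parents of one leader at a time and maintain the interventional essential graph. Let $H'$ be its undirected part. In this proof, blocks and parents refer to $H'$. A covered edge within $H'$ is also covered in $G^*$, because vertices of one component share their outside parents.

*The prior.* While $H'$ has an edge, choose a $t$-block $B$ with $t$ as large as possible. All its nodes have exactly $t+1$ vertices, so it has at most $n^2$ different $t$-cliques. Also $t\le\omega-1\le\Phi$, where $\Phi$ still refers to the original graph.

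Let $p(y)$ be the fraction of DAGs in the current class with $R_B=y$. By Lemma 14 and Theorem 5, this event is the disjoint union, over $v\in y$, of the events $\mathrm{Pa}[v]=y$. Each of these is nonempty, since maximum cardinality search can begin with any ordered clique and yields a moral orientation [BP93]. Each is an interventional equivalence class, whose size is computable in polynomial time [WBL23]. So $p$ is positive and can be computed efficiently.

*A certificate.* Let $d(y)$ be the number of common neighbors of $y$ in $H'$, and let $v$ be the last vertex of $y$. Any parent of $v$ outside $y$ is such a neighbor, by morality. By (1) and (2), $y=R_B$ if and only if $v$ points to all these neighbors.

In that case, each common neighbor has parent set exactly $y$, since $H'$ has clique number $t+1$. Thus $d(R_B)\le d_{v_B}$, where $d_u$ denotes the number of covered edges of $G^*$ leaving $u$.

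*One iteration.* Put $L=\lceil\ln(5\Phi/\delta)\rceil$. For $T=L,2L,4L,\dots$, do the following.

1. Run $\mathtt{Search}$ for $T$ rounds with prior $p$, obtaining $y$. If $d(y)>e^T$, go to the next value of $T$.
2. Find the last vertex $v$ of $y$ with error probability $e^{-T}$, and read $v$ with error $e^{-2T}$.
3. If $v$ is reported to point to every common neighbor of $y$, record $\mathrm{Pa}[v]=y$ and end the iteration.

Stage $T$ uses $O(T\Delta^{-2})$ samples. The certificate check errs at some stage with probability at most $\sum_T2e^{-T}\le4e^{-L}$. At the first stage with

$$T\ge\max\Big\{\ln d(R_B),\ \tfrac{32}{\gamma}\big(L+\ln(2/p(R_B)^2)\big)\Big\},$$

$\mathtt{Search}$ errs with probability at most $e^{-L}$.

Suppose the earlier iterations were correct. Then, except with probability $5e^{-L}\le\delta/\Phi$, this iteration is correct and its number of samples is

$$O\Big(\Delta^{-2}\big(L+\log(1/p(R_B))+\log d_{v_B}\big)\Big).$$

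*Total cost.* Each correct iteration finds a new tail of a covered edge of $G^*$, so there are at most $\Phi$ of them. Each multiplies the class size by at most $p(R_B)$. Hence $\sum\log(1/p(R_B))\le\log|[G^*]|$.

In the forest of covered edges, the outgoing stars centered at even depth are vertex-disjoint. Reversing at most one edge in each star gives distinct members of $[G^*]$, because a reversal changes only the parent sets of its endpoints. The same holds at odd depth. Therefore

$$\sum_u\log(1+d_u)\le2\log|[G^*]|.$$

With probability at least $1-\delta$, the algorithm thus finishes correctly within $C\Delta^{-2}(\log|[G^*]|+\Phi L)$ samples, for an absolute constant $C$. This budget is computable in advance, so we stop the algorithm if it would be exceeded. Finally, $\Phi\le2\nu$. ∎

### B.8 Lower bounds

**Proof of Theorem 8.**

*The models.* Let $\theta=2\Delta\le1/(8\omega^3)$. For a clique $A$ of $H$ and $x\in\{-1,1\}^V$, define

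$$s_A=\sum_{u\in A}x_u,\qquad \phi_A=1+\theta\sum_{\{u,w\}\subseteq A}x_ux_w,\qquad m_A=\frac{\theta s_A}{\phi_A}.$$

Since $|\phi_A-1|\le1/(16\omega)$, every clique with $|A|<\omega$ satisfies

$$|m_A-\theta s_A|\le\theta/8,\qquad |m_A|\le\theta\omega\le1/32. \tag{3}$$

In $M_F$, a vertex $v$ whose parent set within $H$ is $A$ has the conditional law

$$\Pr[X_v=x_v\mid X_A=x_A]=\frac{1+x_vm_A}{2}=\frac{\phi_{A\cup\{v\}}}{2\phi_A}.$$

For a covered edge $u\to v$ with $\mathrm{Pa}(u)=A$, the factors of $u$ and $v$ multiply to $\phi_{A\cup\{u,v\}}/(4\phi_A)$. This is symmetric in $u$ and $v$. Since covered edge reversals connect the class, all the models have the same observational law $P_0$.

Under any intervention, distinct variables satisfy $|\mathbb E_I[X_uX_w]|\le\theta\omega$. To see this, condition on all predecessors of the later variable and use (3). For an arc $u\to v$ within $H$ with $u\in I$ and $v\notin I$, it follows that

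$$\mathbb E_I[X_uX_v]=\mathbb E_I[X_u\,m_{\mathrm{Pa}(v)}]\ge\theta\big(1-\theta\omega^2-\tfrac18\big)\ge\Delta.$$

So the models are $\Delta$-detectable.

*One reversal.* Two signs with means $a,b$, where $|b|\le1/2$, have KL divergence at most $(a-b)^2/(1-b^2)\le2(a-b)^2$.

Let $F$ and $F'$ differ by the reversal of a covered edge $e$. If $I$ contains both endpoints of $e$ or neither, their sample laws agree. Otherwise we say that $I$ *cuts* $e$. The laws then differ only in the conditional of the endpoint outside $I$, whose mean changes by at most $5\theta/4$, by (3). Hence

$$\mathrm{KL}(P^F_I\,\|\,P^{F'}_I)\le4\theta^2\,\mathbf 1\{I\text{ cuts }e\}. \tag{4}$$

Let $N$ be the number of samples taken. We may assume that it has finite expectation under the models for which we bound it.

*Part 1.* By König's theorem and Theorem 2, the covered edges of $F$ contain a matching $e_1,\dots,e_m$ with $m=\nu_1(F)$. Let $N_i$ count the samples that cut $e_i$. Then

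$$\sum_iN_i\le\min\{k,m\}\,N. \tag{5}$$

We use the sequential change-of-measure inequality [KCG16, Lemma 1]. If a procedure distinguishes two models with error at most $\delta$ under each, then the expected sum of its per-sample KL divergences is at least $\ln(1/(2.4\delta))$.

Apply this to $F$ and to $F$ with $e_i$ reversed. By (4), $4\theta^2\,\mathbb E_FN_i\ge\ln(1/(2.4\delta))$. Now sum over $i$, and use (5) and $m/\min\{k,m\}\ge\lceil m/k\rceil/2$.

*Part 2, first bound.* Take the matching above for $F=G^*$, so that $m=\nu$. Reverse each of its edges independently with probability $1/2$. Each reversal changes only the factors of its own endpoints. So the likelihood factorizes, and the $m$ directions remain independent given the learner's transcript.

Let $\Lambda_i$ be the final posterior log-odds in favor of the true direction of $e_i$. By (4) and optional stopping,

$$\mathbb E\Lambda_i\le4\theta^2\,\mathbb EN_i.$$

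Let $q_i\le1/2$ be the posterior probability of the less likely direction. Then

$$\mathbb E[\Lambda_i\mid\text{transcript}]=(1-2q_i)\ln\frac{1-q_i}{q_i}\ge\max\Big\{0,\ \ln\frac1{2q_i}-1\Big\}.$$

The conditional probability of success is at most $\prod_i(1-q_i)$. By Markov's inequality, with probability at least $1/2$ it is at least $1-2\delta$. On that event, $\sum_iq_i\le-\ln(1-2\delta)\le3\delta$. Convexity and (5) give

$$4\theta^2\min\{k,m\}\,\mathbb EN\ge\sum_i\mathbb E\Lambda_i\ge\frac m2\ln\frac{m}{6e\delta}.$$

Since $\delta\le1/100$, the right side is $\Omega(m\log(m/\delta))$.

*Part 2, second bound.* Draw $F$ uniformly from the class. As $\delta\le1/100$ and the class has at least two members, Fano's inequality shows that the mutual information between $F$ and the transcript is at least $\frac12\ln|[G^*]|$.

Suppose that reference laws $Q_I$, not depending on $F$, satisfy $\mathrm{KL}(P_I^F\|Q_I)\le\kappa$ for all $F$ and all allowed $I$. The chain rule bounds the mutual information by $\kappa\,\mathbb EN$, so

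$$\mathbb EN\ge\frac{\ln|[G^*]|}{2\kappa}. \tag{6}$$

For $k=1$, take $Q_I=P_0$. Intervening on $v$ replaces one conditional law by a uniform sign. With $A=\mathrm{Pa}(v)$, the divergence is at most

$$2\,\mathbb Em_A^2\le4\theta^2\,\mathbb Es_A^2+\theta^2/16\le4\theta^2\omega.$$

Here we used (3) and $\mathbb Es_A^2\le\omega-1+\theta\omega^3$. The bound follows from (6).

*Part 3.* Take $\nu$ disjoint stars with $\lfloor n/\nu\rfloor\ge2$ vertices each, and leave the other vertices isolated. The class has $\lfloor n/\nu\rfloor^\nu$ members, each with verification number $\nu$.

Let $F_0$ direct every star away from its center. Every member $F$ arises from $F_0$ by reversing at most one covered edge per star. The stars are independent, so (4) gives

$$\mathrm{KL}(P^F_I\|P^{F_0}_I)\le4\theta^2\min\{k,\nu\}.$$

By (6), some model requires $\Omega(\lceil\nu/k\rceil\Delta^{-2}\log\lfloor n/\nu\rfloor)$ samples. Take the larger of this bound and the first bound of part 2. Since

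$$\ln\lfloor n/\nu\rfloor+\ln(\nu/\delta)\ge\ln\frac{n}{2\delta},$$

the claim follows. ∎
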